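\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\dcov}{dcov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Rate of the Independent Block Bootstrap\\ for the Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
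\maketitle

\begin{abstract}
We determine the accuracy of the independent block bootstrap for the distance covariance of two stationary time series. Betken, Dehling and Kroll proved its consistency for block lengths $d$ growing more slowly than $\sqrt{\log n}$. Under weaker moment and mixing conditions, and without densities, we show that for independent series its Wasserstein error is $\OP(1/d+d/n)$ whenever $d\to\infty$ and $d=o(n)$. This order is sharp. The choice $d\asymp\sqrt n$ gives the parametric rate $n^{-1/2}$, which no estimator of the null limit can beat in the minimax sense. For dependent series we identify an additional Poisson component, and deduce that under the alternative the bootstrap converges to the null limit if and only if $d=o(\sqrt n)$. A small change to the resampling removes this restriction.
\end{abstract}

\section{Introduction}
Let $(X_k,Y_k)_{k\in\Z}$ be a strictly stationary process with values in $\R^{\ell_1}\times\R^{\ell_2}$, observed at times $1,\ldots,n$, and write $(X,Y):=(X_0,Y_0)$. We are interested in critical values for a test of
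$$
H_0:\ (X_k)_{k\in\Z}\text{ and }(Y_k)_{k\in\Z}\text{ are independent}.
$$
The test uses the distance covariance of \citet{srb},
$$
\dcov(X,Y):=\iint\left|\varphi_{X,Y}(u,v)-\varphi_X(u)\varphi_Y(v)\right|^2w_{\ell_1}(u)w_{\ell_2}(v)\,\mathrm du\,\mathrm dv,
$$
where $\varphi$ stands for characteristic functions and $w_\ell(u):=\Gamma(\frac{\ell+1}2)\pi^{-(\ell+1)/2}|u|^{-\ell-1}$. This quantity vanishes precisely when $X$ and $Y$ are independent. Evaluating it at the empirical distribution of the sample gives the statistic $\dcov_n(X,Y)$.

Under $H_0$, the sequence $n\dcov_n(X,Y)$ has a weak limit $\zeta$. This is due to \citet{srb} for i.i.d.\ data, and to \citet{davis} and \citet{kroll} for mixing data. The law of $\zeta$ involves the marginals and the serial dependence of both series, so it has to be estimated. For this purpose, \citet{bdk} cut each series into blocks of length $d$ and resample the two collections of blocks independently of each other. Their Theorem~1 states that the distance covariance $V^*$ of the resampled data satisfies
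\begin{equation}\label{eq:bdk}
d_1(\zeta,nV^*)\xrightarrow[n\to\infty]{\PP}0,
\end{equation}
where $d_1$ is the Wasserstein distance. They assume $(4+\delta)$-th moments, absolute regularity with $\beta(k)=\mathcal O(k^{-r})$ for some $r>18$, bounded joint densities (or $\phi$-mixing), and $d\to\infty$ with $d=\mathcal O(\log(n)^\gamma)$ for some $\gamma<1/2$. The last condition excludes the block lengths $n^{1/3}$ and $\sqrt n$ used in their simulations.

Other calibrations are known to be consistent. \citet{csg} study a wild bootstrap for kernel tests under $\tau$-dependence. \citet{dsw} treat the block bootstrap for a single Hilbert space valued series, and hence for von Mises statistics, with $d=\mathcal O(n^{1-\varepsilon})$. More recently, \citet{diz} justify a wild bootstrap for kernel independence tests under near epoch dependence, while \citet{ghoshal} avoid resampling by splitting the sample. We are not aware of a rate of convergence for a bootstrap of the distance covariance of time series. The classical benchmark is the block bootstrap variance of the mean of one series. It has bias of order $1/d$ and standard deviation of order $\sqrt{d/n}$, so that its error is at best of order $n^{-1/3}$ \citep{carlstein,kuensch}.

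In this paper we show that the independent block bootstrap is more accurate than this benchmark suggests. Under $H_0$, the distance in Eq.~\eqref{eq:bdk} is of order $1/d+d/n$, which is $n^{-1/2}$ for $d\asymp\sqrt n$. The gain arises because $N$ blocks from each series form $N^2$ pairs. Without $H_0$, we show that
$$
d_1(\zeta,nV^*)=\left(2+\oP(1)\right)\frac{d^2}n\dcov(X,Y)+\oP(1),
$$
which tells us exactly how fast $d$ may grow in Eq.~\eqref{eq:bdk}. Both results hold under weaker assumptions than those of \citet{bdk}.

Section~\ref{sec:stat} expresses the statistic and its bootstrap version as squared norms in a Hilbert space. The results are stated in Section~\ref{sec:main}, and the ideas behind them are explained in Section~\ref{sec:outline}. Complete proofs are given in Appendix~\ref{app}.

\section{Test Statistic and Bootstrap Technique}\label{sec:stat}
We work with the Fourier embedding of \citet{lyons}. The functions $\phi_\ell(x):=1-e^{i\langle\cdot,x\rangle}\in L_2(w_\ell)$, $x\in\R^\ell$, satisfy
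$$
\langle\phi_\ell(x),\phi_\ell(x')\rangle=|x|+|x'|-|x-x'|.
$$
Let $\HH_1$ and $\HH_2$ be their closed real spans for $\ell=\ell_1$ and $\ell=\ell_2$, let $\HH:=\HH_1\otimes\HH_2$, and put
$$
U_k:=\phi_{\ell_1}(X_k)-\E\phi_{\ell_1}(X),\qquad W_k:=\phi_{\ell_2}(Y_k)-\E\phi_{\ell_2}(Y),\qquad\Theta:=\E[U_0\otimes W_0].
$$
If $X$ and $Y$ have moments of order $p$, then $U_k$ and $W_k$ have moments of order $2p$. With bars denoting sample means,
\begin{equation}\label{eq:rep}
\dcov(X,Y)=\|\Theta\|^2,\qquad\dcov_n(X,Y)=\Big\|\frac1n\sum_{k=1}^nU_k\otimes W_k-\bar U\otimes\bar W\Big\|^2.
\end{equation}
We identify tensors with Hilbert--Schmidt operators. The unmarked norm of such an operator is its Hilbert--Schmidt norm.

The \emph{independent block bootstrap} proceeds as follows.
\begin{enumerate}
\item Put $N:=\lfloor n/d\rfloor$ and $m:=Nd$. Split the first $m$ observations of each series into $N$ consecutive blocks of length $d$.
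\item Draw $(I_1,J_1),\ldots,(I_N,J_N)$ independently and uniformly from $\{1,\ldots,N\}^2$.
\item For each $k$, align the $I_k$-th $X$-block with the $J_k$-th $Y$-block. Let $V^*$ be the empirical distance covariance of the resulting $m$ pairs.
\end{enumerate}
We also consider the \emph{off-diagonal} version $V^\circ$, for which $(I_k,J_k)$ is drawn uniformly from the pairs $(i,j)$ with $i\ne j$. For independent trials in neuroscience, this way of drawing pairs is known as trial shuffling; see \citet{albert}.

Write $U_{i,t}:=U_{(i-1)d+t}$ and $W_{j,t}:=W_{(j-1)d+t}$, and define
$$
\xi_{ij}:=\frac1{\sqrt d}\sum_{t=1}^dU_{i,t}\otimes W_{j,t}.
$$
Let $\hat P$ be the empirical measure of these $N^2$ vectors, $\hat\mu$ its mean, and $\hat\Sigma:=N^{-2}\sum_{i,j}\xi_{ij}\otimes\xi_{ij}$. Eq.~\eqref{eq:rep} gives
\begin{equation}\label{eq:boot}
mV^*=\|S^*-R^*\|^2,\qquad S^*:=\frac1{\sqrt N}\sum_{k=1}^N\xi_{I_kJ_k},\qquad R^*:=\sqrt m\,\bar U^*\otimes\bar W^*,
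\end{equation}
where $\bar U^*$ and $\bar W^*$ are the bootstrap sample means. Given the data, the vectors $\xi_{I_kJ_k}$ are i.i.d.\ with law $\hat P$. The symbols $\hat P^\circ,\hat\mu^\circ,\hat\Sigma^\circ,S^\circ,R^\circ$ denote the off-diagonal counterparts. We write $\E^*$ for expectation given the data. Inside a Wasserstein distance, a bootstrap variable always stands for its conditional law.

\section{Main Theoretical Results}\label{sec:main}
\subsection{Summary}
Theorem~\ref{thm:rate} is our main result. It gives consistency under $H_0$ for all block lengths with $d\to\infty$ and $d=o(n)$, together with the rate $1/d+d/n$. Theorem~\ref{thm:lower} shows that neither term of this rate can be improved and that $n^{-1/2}$ is optimal among all procedures. Theorem~\ref{thm:alt} describes the bootstrap when $H_0$ may fail. Corollaries~\ref{cor:test} and~\ref{cor:off} concern the resulting test and the off-diagonal version. All rates refer to the distance from $\zeta$, as in Eq.~\eqref{eq:bdk}. We do not study how fast $n\dcov_n(X,Y)$ itself approaches $\zeta$.

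\subsection{Technical Preliminaries}\label{sec:prelim}
Throughout, neither $X$ nor $Y$ is almost surely constant, and $d=d(n)$ satisfies
$$
d\to\infty\qquad\text{and}\qquad d/n\to0.
$$
The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $d$.

The strong mixing coefficient $\alpha(k)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over events $A$ determined by $(X_t,Y_t)_{t\le0}$ and $B$ determined by $(X_t,Y_t)_{t\ge k}$. The coefficient of absolute regularity $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of these two sequences and the product of their laws; see \citet{bradley}. We use the following covariance inequality \citep[Lemma~2.2]{dehling}. If $A$ and $B$ are functions of these two sequences with values in a separable Hilbert space, and $1/q+1/q'<1$, then
\begin{equation}\label{eq:cov}
|\Cov(A,B)|\le15\,\alpha(k)^{1-1/q-1/q'}\|A\|_{L_q}\|B\|_{L_{q'}}.
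\end{equation}
Here $\Cov(A,B):=\E\langle A,B\rangle-\langle\E A,\E B\rangle$, and we put $\Var A:=\Cov(A,A)$.

\begin{assumption}\label{a1}
For some $p>1$, $\E|X|^p+\E|Y|^p<\infty$ and $\sum_k\alpha(k)^{1-1/p}<\infty$.
\end{assumption}
\begin{assumption}\label{a2}
For some $p>2$, $\E|X|^p+\E|Y|^p<\infty$ and $\sum_kk^2\alpha(k)^{1-2/p}<\infty$.
\end{assumption}
Assumption~\ref{a2} implies Assumption~\ref{a1}. With fourth moments it holds if $\alpha(k)=\mathcal O(k^{-r})$ for some $r>6$. Under geometric mixing, moments of any order above two suffice.

We next identify $\zeta$. Let $\Gamma_h^X:=\E[U_0\otimes U_h]$ and
$$
g_X(h):=\tr\Gamma_h^X=\E|X-X'|-\E|X_0-X_h|,
$$
where $X'$ is an independent copy of $X$. Define $\Gamma_h^Y$ and $g_Y$ in the same way. A centred, strictly stationary sequence in a separable Hilbert space satisfies the central limit theorem if it has moments of order $q>2$ and $\sum_k\alpha(k)^{1-2/q}<\infty$. The limiting covariance is the sum of its autocovariance operators \citep{mpu}. Let $(W_k')$ be a copy of $(W_k)$ independent of $(U_k)$. The sequence $(U_k\otimes W_k')$ has moments of order $2p$ and mixing coefficients at most $2\alpha(k)$. Under Assumption~\ref{a1} we therefore have
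\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\sum_{k=1}^nU_k\otimes W_k'\xrightarrow[n\to\infty]{\mathcal D}G\sim\mathcal N(0,\Sigma),\qquad\Sigma:=\sum_{h\in\Z}\Gamma_h^X\otimes\Gamma_h^Y.
\end{equation}
We put $\zeta:=\|G\|^2$. Eq.~\eqref{eq:cov} gives $\|\bar U\|\,\|\bar W\|=\OP(1/n)$, so by Eq.~\eqref{eq:rep}, $\zeta$ is the weak limit of $n\dcov_n(X,Y)$ under $H_0$. Its definition makes sense whether or not $H_0$ holds.

Finally, the Wasserstein distance $d_q(A,B)$ is the infimum of $\|A-B\|_{L_q}$ over all couplings. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:square}
d_1(\|A\|^2,\|B\|^2)\le d_2(A,B)\left\{d_2(A,B)+2\|B\|_{L_2}\right\}.
\end{equation}
If $\eta_1,\ldots,\eta_N$ are i.i.d., we may couple each of them to its own copy of $G$, as in \citet{bf}. This gives
\begin{equation}\label{eq:mallows}
d_2^2\Big(N^{-1/2}\sum_{k=1}^N\eta_k,\,G\Big)\le d_2^2(\eta_1,G)+N\|\E\eta_1\|^2.
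\end{equation}

\subsection{Results on the Test for Independence}
\begin{theorem}\label{thm:rate}
Suppose that $H_0$ holds.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{a1}, $d_1(\zeta,nV^*)\to0$ in probability.
\item If Assumption~\ref{a2} holds and at least one of $X$ and $Y$ has infinite support, then
$$
d_1(\zeta,nV^*)=\OP\Big(\frac1d+\frac dn\Big).
$$
In particular, $d_1(\zeta,nV^*)=\OP(n^{-1/2})$ for $d\asymp\sqrt n$.
\end{enumerate}
\end{theorem}

The condition $d=o(n)$ is necessary. If $N$ stays bounded along a subsequence, then $nV^*$ takes boundedly many values along it, whereas $\zeta$ has no atoms.

For the lower bounds, write $A_n\gtrsim_\PP r_n$ if $\liminf_n\PP(A_n\ge cr_n)>0$ for some $c>0$. Equivalently, $A_n/r_n$ does not tend to zero in probability along any subsequence. Put $\kappa:=\sum_{h\in\Z}|h|\,g_X(h)g_Y(h)$.

\begin{theorem}\label{thm:lower}
Suppose that $H_0$ and Assumption~\ref{a2} hold.
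\begin{enumerate}[(i)]
\item If $d/\sqrt n\to\infty$, then $d_1(\zeta,nV^*)\gtrsim_\PP d/n$.
\item If $d/\sqrt n\to0$ and $\kappa\ne0$, then $d_1(\zeta,nV^*)\gtrsim_\PP1/d$.
\item Let both series be centred Gaussian $\mathrm{AR}(1)$ processes with parameter $\rho\in(0,1)$. Then $d_1(\zeta,nV^*)\gtrsim_\PP1/d+d/n$ for every choice of block lengths. Moreover, let $\PP_\sigma$ be the law of the sample $(\sigma X_k,Y_k)_{1\le k\le n}$, for which the null limit is $\sigma\zeta$. Every estimator $\hat L_n$ of this limit law satisfies
$$
\sup_{1\le\sigma\le2}\PP_\sigma\Big(d_1(\sigma\zeta,\hat L_n)\ge\frac{\E\zeta}{4\sqrt n}\Big)\ge\frac14.
$$
\end{enumerate}
\end{theorem}

Thus the bootstrap with $d\asymp\sqrt n$ attains the best rate that would be possible if only a scale parameter were unknown. In the next theorem, $H_0$ is not assumed.

\begin{theorem}\label{thm:alt}
Suppose that Assumption~\ref{a2} holds and that $\beta(k)\to0$. Let $\Pi$ be a Poisson variable with mean one, independent of $G$. Then
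\begin{equation}\label{eq:poisson}
d_1\Big(\Big\|G+\frac d{\sqrt n}\,\Pi\,\Theta\Big\|^2,\,nV^*\Big)=\oP\Big(1+\frac{d^2}n\dcov(X,Y)\Big)
\end{equation}
and
\begin{equation}\label{eq:exact}
d_1(\zeta,nV^*)=\left(2+\oP(1)\right)\frac{d^2}n\dcov(X,Y)+\oP(1).
\end{equation}
Hence $d_1(\zeta,nV^*)\to0$ in probability if and only if $X$ and $Y$ are independent or $d=o(\sqrt n)$.
\end{theorem}

Theorem~\ref{thm:alt} contains Theorem~1 of \citet{bdk}. Although long blocks inflate the critical value under the alternative, the test stays consistent. We state this for the $L$-lag test of those authors.

\begin{corollary}\label{cor:test}
Fix $L\ge0$ and $a\in(0,1)$, and replace $X_k$ and $Y_k$ by $(X_k,\ldots,X_{k+L})$ and $(Y_k,\ldots,Y_{k+L})$. Reject $H_0$ if $n\dcov_n$ exceeds the upper $a$-quantile of the conditional law of $nV^*$. Under $H_0$ and Assumption~\ref{a1}, the rejection probability tends to $a$. Under the assumptions of Theorem~\ref{thm:alt}, it tends to one whenever $(X_0,\ldots,X_L)$ and $(Y_0,\ldots,Y_L)$ are dependent.
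\end{corollary}

The block length that is optimal under $H_0$ lies exactly at the threshold of Theorem~\ref{thm:alt}. The off-diagonal version avoids this conflict.

\begin{corollary}\label{cor:off}
Under the assumptions of Theorem~\ref{thm:rate}(ii), $d_1(\zeta,nV^\circ)=\OP(1/d+d/n)$. Under the assumptions of Theorem~\ref{thm:alt}, $d_1(\zeta,nV^\circ)\to0$ in probability for all $d\to\infty$ with $d=o(n)$.
\end{corollary}

\subsection{A Bound for the Wasserstein Distance}
For $d\asymp\sqrt n$, the sum $S^*$ has only $N\asymp\sqrt n$ terms. We therefore need a Gaussian approximation with error $1/N$. Put $s:=288$; we have not tried to optimise this number.

\begin{proposition}\label{prop:clt}
Let $\xi,\xi_1,\ldots,\xi_N$ be i.i.d.\ in a real separable Hilbert space, and let $K\ge1$. Suppose that
\begin{enumerate}[(a)]
\item $\E\|\xi\|^4\le K$ and $\|\E\xi\|\le K/N$;
\item for some orthonormal $e_1,\ldots,e_s$, each of the $2s$ open balls of radius $1/(8s)$ around $\pm e_1,\ldots,\pm e_s$ contains $\xi$ with probability at least $1/K$.
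\end{enumerate}
Let $g$ be centred Gaussian with covariance $\E[\xi\otimes\xi]$. Then, with $C$ depending only on $K$,
$$
d_1\Big(\Big\|N^{-1/2}\sum_{k=1}^N\xi_k\Big\|^2,\,\|g\|^2\Big)\le\frac CN.
$$
\end{proposition}

The order $1/N$ is not new. For centred summands and the Kolmogorov distance it is due to \citet{bg}, who build on \citet{goetze}. See also \citet{gz}, and \citet{bgu} for non-uniform bounds. We need a Wasserstein version that allows a small mean, and we prove it in full. The discretisation and the multiplicative inequality in our proof are ideas of \citet{bg}.

\subsection{The Condition of Infinite Support}
Infinite support is used only to verify condition (b), through the following lemma. It holds in particular if $X$ or $Y$ has a density.

\begin{lemma}\label{lem:rank}
Under Assumption~\ref{a1}, $\Sigma\ne0$. If $X$ or $Y$ has infinite support, then $\Sigma$ has infinite rank.
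\end{lemma}
\begin{proof}
Let $a$ and $b$ be non-zero vectors in the closed ranges of $\Gamma_0^X$ and $\Gamma_0^Y$. The real processes $\langle U_k,a\rangle$ and $\langle W_k,b\rangle$ have positive variances, and by Eq.~\eqref{eq:cov} they have continuous spectral densities $f_a$ and $f_b$. Being strongly mixing, they have trivial remote past and so are purely non-deterministic. Hence $f_a$ and $f_b$ are positive almost everywhere. Parseval's identity gives
$$
\langle\Sigma(a\otimes b),a\otimes b\rangle=2\pi\int_{-\pi}^\pi f_a(\lambda)f_b(\lambda)\,\mathrm d\lambda>0.
$$
Keeping $b$ fixed, we see that the rank of $\Sigma$ is at least that of $\Gamma_0^X$. The closed range of $\Gamma_0^X$ contains $\phi_{\ell_1}(x)-\phi_{\ell_1}(x')$ for all $x,x'$ in the support of $X$. Distinct characters are linearly independent, so this range is infinite-dimensional if the support is infinite. The same argument applies to $Y$.
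\end{proof}

\section{Outline of Proofs}\label{sec:outline}
\subsection{Outline for Theorems \ref{thm:rate} and \ref{thm:lower}}
\citet{bdk} estimate the law of an entire block. This is a measure in dimension proportional to $d$, which is why their $d$ must grow so slowly. By Eq.~\eqref{eq:boot}, it is enough to control $\hat P$, a measure on the fixed space $\HH$.

Under $H_0$, the mean of $\hat P$ is $\OP(1/N)$. Proposition~\ref{prop:clt} then replaces $S^*$ by a Gaussian vector with covariance $\hat\Sigma$, at a cost of $1/N$. The bias of $\hat\Sigma$ is $\mathcal O(1/d)$. Since $\hat\Sigma$ averages over all pairs of blocks, it is a sum of products of empirical autocovariances of the two series. In the terms that are linear in the estimation errors, the error of one series is weighted by the summable autocovariances of the other, and these terms contribute $n^{-1/2}$. The products of two errors contribute $1/N$. In total we obtain $1/d+1/N+n^{-1/2}\asymp1/d+d/n$. The lower bounds follow from an expansion of the bootstrap mean and a two-point argument.

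\subsection{Outline for Theorem \ref{thm:alt}}
Distant blocks are almost independent, so the off-diagonal pairs behave as they do under $H_0$. A diagonal pair has mean $\sqrt d\,\Theta$, and shifts $S^*$ by about $d\,\Theta/\sqrt n$. The number of diagonal pairs drawn is binomial with parameters $N$ and $1/N$, which produces the Poisson variable.

\subsection{Outline for Proposition \ref{prop:clt}}
Plancherel's theorem reduces the claim to $L_2$-bounds for characteristic functions. At low frequencies we use Lindeberg's method. The term of order $N^{-1/2}$ drops out because the squared norm is an even function. At high frequencies, the multiplicative inequality shows that large values occur only in short and widely separated intervals.

\begin{thebibliography}{99}
\bibitem[Albert et~al.(2016)]{albert} M.~Albert, Y.~Bouret, M.~Fromont, and P.~Reynaud-Bouret. Surrogate data methods based on a shuffling of the trials for synchrony detection: the centering issue. \emph{Neural Comput.}, 28, 2016.
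\bibitem[Bentkus and G\"otze(1997)]{bg} V.~Bentkus and F.~G\"otze. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields}, 109:367--416, 1997.
\bibitem[Betken et~al.(2021)]{bdk} A.~Betken, H.~Dehling, and M.~Kroll. A bootstrap test for independence of time series based on the distance covariance. arXiv:2112.14091, 2021. First version titled \emph{Block bootstrapping the empirical distance covariance}.
\bibitem[Bickel and Freedman(1981)]{bf} P.~J. Bickel and D.~A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9:1196--1217, 1981.
\bibitem[Bogatyrev et~al.(2006)]{bgu} S.~A. Bogatyrev, F.~G\"otze, and V.~V. Ulyanov. Non-uniform bounds for short asymptotic expansions in the CLT for balls in a Hilbert space. \emph{J. Multivariate Anal.}, 97, 2006.
\bibitem[Bradley(2007)]{bradley} R.~C. Bradley. \emph{Introduction to Strong Mixing Conditions}. Kendrick Press, 2007.
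\bibitem[Carlstein(1986)]{carlstein} E.~Carlstein. The use of subseries values for estimating the variance of a general statistic from a stationary sequence. \emph{Ann. Statist.}, 14:1171--1179, 1986.
\bibitem[Chwialkowski et~al.(2014)]{csg} K.~Chwialkowski, D.~Sejdinovic, and A.~Gretton. A wild bootstrap for degenerate kernel tests. \emph{Adv. Neural Inf. Process. Syst.}, 27, 2014.
\bibitem[Davis et~al.(2018)]{davis} R.~A. Davis, M.~Matsui, T.~Mikosch, and P.~Wan. Applications of distance correlation to time series. \emph{Bernoulli}, 24:3087--3116, 2018.
\bibitem[Dehling(1983)]{dehling} H.~Dehling. Limit theorems for sums of weakly dependent Banach space valued random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 63:393--432, 1983.
\bibitem[Dehling et~al.(2015)]{dsw} H.~Dehling, O.~Sh. Sharipov, and M.~Wendler. Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. \emph{J. Multivariate Anal.}, 133:200--215, 2015.
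\bibitem[Diz-Castro et~al.(2026)]{diz} D.~Diz-Castro, M.~Febrero-Bande, and W.~Gonz\'alez-Manteiga. Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104, 2026.
\bibitem[Esseen(1968)]{esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.
\bibitem[Ghoshal and Shao(2026)]{ghoshal} D.~Ghoshal and X.~Shao. Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468, 2026.
\bibitem[G\"otze(1979)]{goetze} F.~G\"otze. Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete}, 50:333--355, 1979.
\bibitem[G\"otze and Zaitsev(2014)]{gz} F.~G\"otze and A.~Yu. Zaitsev. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.}, 42:354--397, 2014.
\bibitem[Hoeffding(1952)]{hoeffding} W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192, 1952.
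\bibitem[Kroll(2022)]{kroll} M.~Kroll. Asymptotic behaviour of the empirical distance covariance for dependent data. \emph{J. Theoret. Probab.}, 35, 2022.
\bibitem[K\"unsch(1989)]{kuensch} H.~R. K\"unsch. The jackknife and the bootstrap for general stationary observations. \emph{Ann. Statist.}, 17:1217--1241, 1989.
\bibitem[Lyons(2013)]{lyons} R.~Lyons. Distance covariance in metric spaces. \emph{Ann. Probab.}, 41:3284--3305, 2013.
\bibitem[Merlev\`ede et~al.(1997)]{mpu} F.~Merlev\`ede, M.~Peligrad, and S.~Utev. Sharp conditions for the CLT of linear processes in a Hilbert space. \emph{J. Theoret. Probab.}, 10:681--693, 1997.
\bibitem[Sz\'ekely et~al.(2007)]{srb} G.~J. Sz\'ekely, M.~L. Rizzo, and N.~K. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35:2769--2794, 2007.
\end{thebibliography}

\appendix
\section{Proofs and Auxiliary Results}\label{app}
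\subsection{The Empirical Measure of the Block Pairs}
Put $\gamma(0):=1$. For $h\ne0$, put $\gamma(h):=\alpha(|h|)^{1-2/p}$ when Assumption~\ref{a2} is in force, and $\gamma(h):=\alpha(|h|)^{1-1/p}$ otherwise. Then $\gamma$ is summable and non-increasing in $|h|$. We regard $U_k$ and $W_k$ as elements of $\HH_1\oplus\HH_2$. Let each of $(A_k)$ and $(B_k)$ be one of these two processes. Applying Eq.~\eqref{eq:cov} to $TA_a$ and $B_b$ for all contractions $T$, we obtain the trace norm bound
\begin{equation}\label{eq:second}
\|\E[A_a\otimes B_b]\|_{\mathrm{tr}}\le C\gamma(a-b).
\end{equation}
In particular, the operator $\Sigma_d:=\sum_{|h|<d}(1-|h|/d)\,\Gamma_h^X\otimes\Gamma_h^Y$ satisfies
\begin{equation}\label{eq:bias}
\|\Sigma-\Sigma_d\|_{\mathrm{tr}}\le C\sum_h\min\{1,|h|/d\}\,\gamma(h)^2.
\end{equation}
This is $o(1)$ under Assumption~\ref{a1} and $\mathcal O(1/d)$ under Assumption~\ref{a2}. Under $H_0$, all $\xi_{ij}$ have the same law, with mean zero and covariance $\Sigma_d$.

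To treat Hilbert--Schmidt norms and traces together, we let $\mathsf B$ denote either of the bilinear maps $\mathsf B(x,y)=x\otimes y$ and $\mathsf B(x,y)=\langle x,y\rangle$.

\begin{lemma}\label{lem:four}
Under Assumption~\ref{a2},
\begin{equation}\label{eq:rows}
\sup_{a,b}\sum_{a',b'\in\Z}\left|\Cov\left(\mathsf B(A_a,B_b),\mathsf B(A_{a'},B_{b'})\right)\right|\le C.
\end{equation}
Consequently, for all finite sets $\mathcal P\subset\Z^2$ and $\mathcal T\subset\Z$,
\begin{gather}
\Var\sum_{(a,b)\in\mathcal P}\mathsf B(A_a,B_b)\le C\,\#\mathcal P,\label{eq:var}\\
\E\Big\|\sum_{t\in\mathcal T}A_t\Big\|^4\le\sum_{t_1,\ldots,t_4\in\mathcal T}\left|\E\left[\langle A_{t_1},A_{t_2}\rangle\langle A_{t_3},A_{t_4}\rangle\right]\right|\le C(\#\mathcal T)^2.\label{eq:fourth}
\end{gather}
\end{lemma}
\begin{proof}
Let $Z_j\in\{U_{t_j},W_{t_j}\}$ for $j=1,\ldots,4$, and put $M_{jk}:=\E[Z_j\otimes Z_k]$. Let $h$ be the largest gap between neighbours when $t_1,\ldots,t_4$ are put in increasing order. With $Q:=\langle Z_1,Z_2\rangle\langle Z_3,Z_4\rangle$, we claim that
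\begin{equation}\label{eq:cumulant}
\left|\E Q-\tr M_{12}\tr M_{34}-\langle M_{13},M_{24}\rangle-\langle M_{14},M_{23}\rangle\right|\le C\gamma(h).
\end{equation}
For $h=0$ this follows from H\"older's inequality. Otherwise, split the four variables at the largest gap. By Eq.~\eqref{eq:second}, each of the three products that contains a pair straddling the gap is $\mathcal O(\gamma(h))$. If one variable is split off, then $Q$ is the inner product of this centred variable with a function of the other three. Hence $\E Q=\mathcal O(\gamma(h))$ by Eq.~\eqref{eq:cov} with exponents $2p$ and $2p/3$, and all three products straddle the gap. If the split is two against two, we use the matching representation among
$$
Q=\langle Z_1,Z_2\rangle\cdot\langle Z_3,Z_4\rangle=\langle Z_1\otimes Z_3,Z_2\otimes Z_4\rangle=\langle Z_1\otimes Z_4,Z_2\otimes Z_3\rangle.
$$
Eq.~\eqref{eq:cov} with $q=q'=p$ shows that $\E Q$ is within $C\gamma(h)$ of the one product that does not straddle the gap. This proves Eq.~\eqref{eq:cumulant}.

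For either choice of $\mathsf B$, the covariance in Eq.~\eqref{eq:rows} equals some $\E Q$ minus one of its three products. Its absolute value is thus at most
$$
C\left\{\gamma(a-a')\gamma(b-b')+\gamma(a-b')\gamma(b-a')+\gamma(h)\right\}.
$$
For fixed $a$, at most $72(h+1)^2$ triples $(b,a',b')$ have largest gap $h$. Assumption~\ref{a2} now gives Eq.~\eqref{eq:rows}. Summing over $(a,b)$ yields Eq.~\eqref{eq:var} and, together with Eq.~\eqref{eq:second}, also Eq.~\eqref{eq:fourth}.
\end{proof}

\begin{lemma}\label{lem:mean}
Under $H_0$ and Assumption~\ref{a1}, $\E\|N\hat\mu\|^2\to\tr\Sigma$. Under $H_0$ and Assumption~\ref{a2}, we also have $\E\|N\hat\mu\|^4\le C$ and $\E\|\xi_{11}\|^4\le C$.
\end{lemma}
\begin{proof}
Put $\tilde U_t:=N^{-1/2}\sum_iU_{i,t}$ and $\tilde W_t:=N^{-1/2}\sum_jW_{j,t}$, so that $N\hat\mu=d^{-1/2}\sum_{t=1}^d\tilde U_t\otimes\tilde W_t$. We have $\E\langle\tilde U_t,\tilde U_u\rangle=g_X(t-u)+r_X(t,u)$, where $r_X$ collects the pairs of times from different blocks. By Eq.~\eqref{eq:second}, $|r_X|\le C$. At most $2N\min\{h,d\}$ such pairs have distance $h$, so
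$$
\sum_{t,u=1}^d|r_X(t,u)|\le C\sum_{h\ge1}\min\{h,d\}\gamma(h)=o(d).
$$
The same holds for $Y$. By independence,
$$
\E\|N\hat\mu\|^2=\frac1d\sum_{t,u=1}^d\E\langle\tilde U_t,\tilde U_u\rangle\,\E\langle\tilde W_t,\tilde W_u\rangle=\tr\Sigma_d+o(1)\to\tr\Sigma.
$$
Under Assumption~\ref{a2}, independence and H\"older's inequality give
$$
\E\|N\hat\mu\|^4\le\frac1{d^2}\max_t\E\|\tilde W_t\|^4\sum_{t_1,\ldots,t_4=1}^d\left|\E\left[\langle\tilde U_{t_1},\tilde U_{t_2}\rangle\langle\tilde U_{t_3},\tilde U_{t_4}\rangle\right]\right|.
$$
By Eq.~\eqref{eq:fourth}, the maximum is bounded and the sum is at most $CN^{-2}m^2=Cd^2$. The same computation with $N=1$ bounds $\E\|\xi_{11}\|^4$.
\end{proof}

The next lemma is the source of the improvement from $\sqrt{d/n}$ to $d/n$.

\begin{lemma}\label{lem:sigma}
Under $H_0$ and Assumption~\ref{a2},
$$
\E\|\hat\Sigma-\Sigma_d\|^2+\E(\tr\hat\Sigma-\tr\Sigma_d)^2\le C\left(n^{-1}+N^{-2}\right).
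$$
\end{lemma}
\begin{proof}
For $1\le t,u\le d$, put
$$
\Lambda_{tu}^X:=\E\mathsf B(U_t,U_u),\qquad D_{tu}^X:=\frac1N\sum_{i=1}^N\mathsf B(U_{i,t},U_{i,u})-\Lambda_{tu}^X,
$$
and define $\Lambda^Y$ and $D^Y$ likewise. Up to an isometric reordering of tensor factors,
$$
\frac1{N^2}\sum_{i,j}\mathsf B(\xi_{ij},\xi_{ij})-\E\mathsf B(\xi_{11},\xi_{11})=\frac1d\sum_{t,u=1}^d\left(D_{tu}^X\otimes\Lambda_{tu}^Y+\Lambda_{tu}^X\otimes D_{tu}^Y+D_{tu}^X\otimes D_{tu}^Y\right).
$$
The left-hand side is $\hat\Sigma-\Sigma_d$ or its trace, according to the choice of $\mathsf B$.

The quantity $\Lambda_{tu}^Y$ depends only on $h=u-t$ and has norm at most $C\gamma(h)$. By Eq.~\eqref{eq:var}, $\E\|\sum_tD_{t,t+h}^X\|^2\le Cd/N$ uniformly in $h$. The first of the three terms therefore has $L_2$-norm at most
$$
\frac Cd\sum_h\gamma(h)\sqrt{d/N}\le Cm^{-1/2}\le Cn^{-1/2}.
$$
The second term is bounded in the same way. By independence, the second moment of the third term equals
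$$
\frac1{d^2}\sum_{t,u,t',u'}\E\langle D_{tu}^X,D_{t'u'}^X\rangle\,\E\langle D_{tu}^Y,D_{t'u'}^Y\rangle.
$$
Each $Y$-factor has absolute value at most $C/N$, by Eq.~\eqref{eq:var} and the Cauchy--Schwarz inequality. There are $Nd^2$ pairs of times lying in a common block. By Eq.~\eqref{eq:rows}, the absolute values of the $X$-factors thus sum to at most $CN^{-2}\cdot Nd^2$. Hence the second moment is at most $C/N^2$.
\end{proof}

\begin{lemma}\label{lem:alt}
Under Assumption~\ref{a2}, with or without $H_0$,
$$
\E\|\xi_{11}-\sqrt d\,\Theta\|^2\le C,\qquad\E\|\hat\mu^\circ\|^2\le CN^{-2},\qquad\E\tr\hat\Sigma^\circ\to\tr\Sigma.
$$
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:var} gives $\Var\xi_{ij}\le C$ for all $i,j$, and $\Var\hat\mu^\circ\le CN^{-2}$. Since $\E\xi_{11}=\sqrt d\,\Theta$, the first claim follows. For $i\ne j$, Eq.~\eqref{eq:second} gives $\|\E\xi_{ij}\|\le C\sqrt d\,\gamma(d|i-j|)$. By monotonicity, $d\sum_{k\ge1}\gamma(kd)\le\sum_{h\ge1}\gamma(h)$. Thus $\|\E\hat\mu^\circ\|\le C/N$, which proves the second claim, and $\E\|\xi_{ij}\|^2\le C$ for $i\ne j$. If $|i-j|\ge2$, the two blocks are more than $d$ apart, and Eq.~\eqref{eq:cov} gives
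$$
\E\|\xi_{ij}\|^2=\frac1d\sum_{t,u=1}^d\E\left[\langle U_{i,t},U_{i,u}\rangle\langle W_{j,t},W_{j,u}\rangle\right]=\tr\Sigma_d+\mathcal O(d\gamma(d)).
$$
The third claim follows, because $d\gamma(d)\to0$ and the proportion of pairs with $|i-j|=1$ tends to zero.
\end{proof}

\begin{lemma}\label{lem:weak}
Under $H_0$ and Assumption~\ref{a1}, both $d_2(\hat P,G)$ and $d_2(\hat P^\circ,G)$ tend to zero in probability. Under the assumptions of Theorem~\ref{thm:alt}, $d_2(\hat P^\circ,G)\to0$ in probability.
\end{lemma}
\begin{proof}
We use the second moment argument of \citet{hoeffding}. Let $f:\HH\to\R$ be bounded and continuous. Consider indices $i,j,i',j'$ with pairwise distances at least two. The proportion of such quadruples tends to one. We claim that, uniformly over them,
\begin{equation}\label{eq:two}
\E f(\xi_{ij})\to\E f(G),\qquad\Cov(f(\xi_{ij}),f(\xi_{i'j'}))\to0.
\end{equation}
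Under $H_0$, the first statement follows from Eq.~\eqref{eq:clt}. For the second, condition on $(Y_k)$. The conditional covariance is that of bounded functions of the $X$-blocks $i$ and $i'$. The conditional means are bounded functions of the $Y$-blocks $j$ and $j'$. Both contributions to the covariance are therefore $\mathcal O(\alpha(d))$.

Under the assumptions of Theorem~\ref{thm:alt}, the joint law of the four blocks is within $3\beta(d)$ of the product law in total variation. Under the product law, $\xi_{ij}$ and $\xi_{i'j'}$ are independent copies of the normalised sum in Eq.~\eqref{eq:clt} with $d$ terms. So Eq.~\eqref{eq:two} holds again.

Let $\hat Q$ be the empirical measure in question. By Eq.~\eqref{eq:two}, $\int f\,\mathrm d\hat Q\to\E f(G)$ in $L_2$. Moreover, $\E\int\|x\|^2\,\mathrm d\hat Q\to\E\|G\|^2$, by Eq.~\eqref{eq:bias} or Lemma~\ref{lem:alt}. Taking $f(x)=\min\{\|x\|^2,M\}$ and subtracting, we get
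$$
\E\int(\|x\|^2-M)_+\,\mathrm d\hat Q\to\E(\|G\|^2-M)_+,
$$
which is small for large $M$. Hence $\int\|x\|^2\,\mathrm d\hat Q\to\E\|G\|^2$ in probability. Weak convergence on $\HH$ is determined by countably many functions $f$. Every subsequence thus has a further subsequence along which, almost surely, $\hat Q$ converges weakly to the law of $G$ and its second moment converges. This is convergence in $d_2$ \citep[Lemma~8.3]{bf}.
\end{proof}

\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{a1},
\begin{align*}
d_1(mV^*,\|S^*\|^2)&=\OP(n^{-1/2})\left(1+\E^*\|S^*\|^2\right),\\
d_1(nV^*,\|S^*\|^2)&=\OP(n^{-1/2}+N^{-1})\left(1+\E^*\|S^*\|^2\right).
\end{align*}
Under Assumption~\ref{a2}, the same holds for $V^\circ$ and $S^\circ$.
\end{lemma}
\begin{proof}
By Eqs.~\eqref{eq:boot} and~\eqref{eq:square} and $1\le n/m\le1+1/N$, it suffices to show that $\E^*\|R^*\|^2$ and $\E^*\|R^\circ\|^2$ are $\OP(1/n)$. In both schemes, $\bar U^*$ is an average of $N$ independent uniform draws from the block means. For $q\in\{2,4\}$ this gives
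$$
\E^*\|\bar U^*\|^q\le C\Big\|\frac1m\sum_{k=1}^mU_k\Big\|^q+\frac C{N^{q/2}}\cdot\frac1N\sum_{i=1}^N\Big\|\frac1d\sum_{t=1}^dU_{i,t}\Big\|^q.
$$
The right-hand side has expectation at most $Cm^{-q/2}$, by Eq.~\eqref{eq:second} for $q=2$ and by Eq.~\eqref{eq:fourth} for $q=4$. The same applies to $\bar W^*$. For $R^*$, use $q=2$ and the conditional independence of the two means. For $R^\circ$, use $q=4$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $g$ and $g'$ are centred Gaussian vectors with covariance operators $\Lambda$ and $\Lambda'$, then
$$
d_1(\|g\|^2,\|g'\|^2)\le|\tr\Lambda-\tr\Lambda'|+\sqrt2\,\|\Lambda-\Lambda'\|.
$$
\end{lemma}
\begin{proof}
Let $(\lambda_l)$ and $(\lambda_l')$ be the eigenvalues in decreasing order. Realise the two squared norms as $\sum_l\lambda_l\nu_l^2$ and $\sum_l\lambda_l'\nu_l^2$ with the same i.i.d.\ standard normal variables $\nu_l$. The difference has mean $\tr\Lambda-\tr\Lambda'$ and variance $2\sum_l(\lambda_l-\lambda_l')^2$. By the Hoffman--Wielandt inequality, this variance is at most $2\|\Lambda-\Lambda'\|^2$.
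\end{proof}

\subsection{Proofs of the Results on the Test}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Eq.~\eqref{eq:mallows} and Lemmas~\ref{lem:mean} and~\ref{lem:weak}, $d_2(S^*,G)\to0$ in probability. In particular, $\E^*\|S^*\|^2=\OP(1)$. Part (i) follows from Eq.~\eqref{eq:square} and Lemma~\ref{lem:reduce}.

For (ii), Lemma~\ref{lem:rank} provides orthonormal eigenvectors $e_1,\ldots,e_s$ of $\Sigma$ with positive eigenvalues. The points $\pm e_l$ belong to the support of $G$. By Lemma~\ref{lem:weak} and the portmanteau theorem, there is $c>0$ such that, with probability tending to one, $\hat P$ gives mass at least $c$ to each ball in condition (b) of Proposition~\ref{prop:clt}. By Lemma~\ref{lem:mean}, $\int\|x\|^4\,\mathrm d\hat P$ and $N\|\hat\mu\|$ are $\OP(1)$. So for each $\varepsilon>0$ there is $K$ such that, for large $n$, $\hat P$ satisfies (a) and (b) with probability at least $1-\varepsilon$. With $\hat G$ conditionally $\mathcal N(0,\hat\Sigma)$-distributed, Proposition~\ref{prop:clt} yields
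$$
d_1(\|S^*\|^2,\|\hat G\|^2)=\OP(N^{-1}).
$$
Lemmas~\ref{lem:sigma} and~\ref{lem:gauss} and Eq.~\eqref{eq:bias} give
$$
d_1(\|\hat G\|^2,\zeta)=\OP(n^{-1/2}+N^{-1}+d^{-1}).
$$
We conclude with Lemma~\ref{lem:reduce}, since $N^{-1}\le2d/n$ and $2n^{-1/2}\le1/d+d/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use $d_1(\zeta,nV^*)\ge|\E^*[nV^*]-\E\zeta|$. We have $\E\zeta=\tr\Sigma$ and $\E^*\|S^*\|^2=\tr\hat\Sigma+(N-1)\|\hat\mu\|^2$. Dominated convergence gives $d(\tr\Sigma-\tr\Sigma_d)\to\kappa$. Put
$$
D_n:=N(\tr\hat\Sigma-\tr\Sigma_d)+N(N-1)\|\hat\mu\|^2,\qquad F_n:=(n-m)\E^*V^*.
$$
Then $0\le F_n=\OP(1/N)$, and by Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:expansion}
\E^*[nV^*]-\E\zeta=\frac{D_n}N+F_n-\frac{\kappa+o(1)}d+\OP(n^{-1/2}).
\end{equation}
By Lemmas~\ref{lem:rank}, \ref{lem:mean} and~\ref{lem:sigma}, $\E D_n\to\tr\Sigma>0$ and $\|D_n\|_{L_2}\le C(1+N/\sqrt n)$.

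In case (i), $D_n$ is bounded in $L_2$. The inequality $\E D_n\le c+\|D_n\|_{L_2}\PP(D_n>c)^{1/2}$ with $c=\tr\Sigma/2$ shows that $\liminf\PP(D_n>c)>0$. The last two terms in Eq.~\eqref{eq:expansion} are $\oP(1/N)$, and $F_n\ge0$. This proves (i). In case (ii), the right-hand side of Eq.~\eqref{eq:expansion} equals $-(\kappa+\oP(1))/d$, which proves (ii).

For (iii), let $\sigma:=1+1/(2\sqrt n)$. The Kullback--Leibler divergence of $\PP_\sigma$ from $\PP_1$ equals
$$
\frac n2(\sigma^2-1-2\log\sigma)\le n(\sigma-1)^2=\frac14.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Put $r:=\E\zeta/(4\sqrt n)$. Since $d_1(\zeta,\sigma\zeta)=2r$, the events $\{d_1(\zeta,\hat L_n)<r\}$ and $\{d_1(\sigma\zeta,\hat L_n)<r\}$ are disjoint. Hence
$$
\PP_1(d_1(\zeta,\hat L_n)\ge r)+\PP_\sigma(d_1(\sigma\zeta,\hat L_n)\ge r)\ge1/2,
$$
which gives the minimax bound. Multiplying the $X_k$ by $\sigma$ multiplies $V^*$ by $\sigma$. For the bootstrap we therefore get $\PP(d_1(\zeta,nV^*)\ge r/2)\ge1/4$, whatever the block length.

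Every subsequence has a further subsequence along which $d/\sqrt n$ converges in $[0,\infty]$. If the limit is positive and finite, we use the bound just obtained. Otherwise we use (i) or (ii), whose proofs apply along subsequences. Here $\kappa>0$, because $g_X(h)$ and $g_Y(h)$ are positive multiples of $1-(1-\rho^{|h|})^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
By Eq.~\eqref{eq:mallows} and Lemmas~\ref{lem:alt} and~\ref{lem:weak},
\begin{equation}\label{eq:off}
d_2(S^\circ,G)\xrightarrow[n\to\infty]{\PP}0.
\end{equation}
Given the data, take independent variables $\eta_k,\eta_k',b_k$, $1\le k\le N$. Here $\eta_k$ has law $\hat P^\circ$, $\eta_k'$ equals $\xi_{ii}-\sqrt d\,\Theta$ for a uniformly chosen $i$, and $b_k$ is Bernoulli with mean $1/N$. Then $(1-b_k)\eta_k+b_k(\eta_k'+\sqrt d\,\Theta)$ has law $\hat P$. With $\Pi_N:=\sum_kb_k$, we may thus write
$$
S^*=\frac1{\sqrt N}\sum_k\eta_k+\sqrt{\frac dN}\,\Pi_N\Theta+\frac1{\sqrt N}\sum_kb_k(\eta_k'-\eta_k).
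$$
The first term has the law of $S^\circ$ and is independent of the second. The last term has conditional second moment at most $N^{-1}\,\E\Pi_N^2\,\E^*\|\eta_1'-\eta_1\|^2$, which is $\OP(1/N)$ by Lemma~\ref{lem:alt}. Furthermore, $d_2(\Pi_N,\Pi)\to0$ and $\sqrt{d/N}=(1+o(1))\tau$ with $\tau:=d/\sqrt n$. Therefore
$$
d_2(S^*,G+\tau\Pi\Theta)=\oP(1+\tau\|\Theta\|).
$$
Eq.~\eqref{eq:square} and Lemma~\ref{lem:reduce} now give Eq.~\eqref{eq:poisson}.

Anderson's inequality states that $\PP(\|G+v\|\le x)\le\PP(\|G\|\le x)$ for all $v$ and $x$. So $\|G+\tau\Pi\Theta\|^2$ is stochastically larger than $\zeta$, and the $d_1$-distance between the two is the difference of their means. This difference is $\tau^2\|\Theta\|^2\,\E\Pi^2=2\tau^2\dcov(X,Y)$. Eq.~\eqref{eq:exact} follows by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
For $k>L$, the vectorised process has mixing coefficients at most $\alpha(k-L)$ and $\beta(k-L)$. It inherits all assumptions, so we may take $L=0$. As $\Sigma\ne0$, the distribution function of $\zeta$ is continuous, and it is strictly increasing on $(0,\infty)$. Under $H_0$, Theorem~\ref{thm:rate}(i) therefore shows that the critical value converges in probability to the upper $a$-quantile of $\zeta$. This gives the level. Under the alternative, Markov's inequality and Theorem~\ref{thm:alt} bound the critical value by $\E^*[nV^*]/a=\OP(1+d^2/n)=\oP(n)$. On the other hand, $\dcov_n\to\|\Theta\|^2>0$ almost surely, by Eq.~\eqref{eq:rep} and the ergodic theorem.
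\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:off}]
The second claim follows from Eqs.~\eqref{eq:square} and~\eqref{eq:off} and Lemma~\ref{lem:reduce}. For the first, we repeat the proof of Theorem~\ref{thm:rate}(ii) with $\hat P^\circ$. Conditions (a) and (b) follow from Lemmas~\ref{lem:mean}, \ref{lem:alt} and~\ref{lem:weak}. Under $H_0$, the difference $\hat\Sigma-\hat\Sigma^\circ=N^{-2}\sum_i\xi_{ii}\otimes\xi_{ii}-N^{-1}\hat\Sigma^\circ$ has expected trace norm at most $2\tr\Sigma_d/N$. So the Gaussian comparison gives the same order as before.
\end{proof}

\subsection{Bounding the Wasserstein Distance Between Squared Norms}
Fix orthonormal vectors $e_1,\ldots,e_s$. We call an $s$-tuple $(z_1,\ldots,z_s)$ a \emph{frame} if $\|z_l-e_l\|<1/(8s)$ for all $l$. For two frames, every entry of the matrix $\mathsf M=(\langle z_l,z_{l'}'\rangle)_{l,l'}$ is within $3/(8s)$ of the corresponding entry of the identity $\mathsf I$. Hence $\mathsf M-\mathsf I$ and its transpose have operator norm at most $1/2$, for both the Euclidean norm and the maximum norm on $\R^s$.

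The following lemma is a version of the multiplicative inequality of \citet{bg}.

\begin{lemma}\label{lem:mult}
Let $b,z_1,\ldots,z_N$ be fixed vectors, and suppose that $z_1,\ldots,z_N$ contain at least $c_0N$ frames with disjoint index sets. For i.i.d.\ symmetric signs $\varepsilon_k$, put
$$
\psi(t):=\E\exp\Big(\frac{it}N\Big\|b+\sum_{k=1}^N\varepsilon_kz_k\Big\|^2\Big).
$$
Then for all $t\ne t'$, with $C$ depending only on $c_0>0$,
$$
|\psi(t)\psi(t')|\le C\Big(\frac{|t-t'|}N+\frac1{|t-t'|}\Big)^{s/4}.
$$
\end{lemma}
\begin{proof}
The expression in brackets is at least $2N^{-1/2}$. We may therefore assume that $N$ is large, and discard events of probability $Ce^{-cN}$. Put $M:=\lfloor2^{-s-1}c_0N\rfloor$ and $\tau:=(t-t')/N$. We may assume $1/M\le|\tau|\le1/6$, as otherwise the bracket is bounded away from zero. Then $M':=\lfloor1/(6|\tau|)\rfloor$ lies between $1$ and $M$.

Write $\psi(t)\psi(t')$ as one expectation over two independent sign sequences $(\varepsilon_k)$ and $(\varepsilon_k')$, and condition on the products $\varepsilon_k\varepsilon_k'$. By Hoeffding's inequality, outside an event of probability $Ce^{-cN}$, we can select $M$ frames on which all products are $+1$ and $M'$ frames on which all products are $-1$. Condition also on all signs outside these frames. Let $A$ and $B$ be the sums of $\varepsilon_kz_k$ over the first and the second group of frames. The signs in these sums are still i.i.d.\ and symmetric. For some fixed $b_1,b_2$ and real functions $f_1,f_2$, the phase is
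$$
\frac tN\|b_1+A+B\|^2+\frac{t'}N\|b_2+A-B\|^2=f_1(A)+f_2(B)+2\tau\langle A,B\rangle.
$$
Let $B'$ be an independent copy of $B$. By the Cauchy--Schwarz inequality with respect to $A$, the squared modulus of the conditional expectation is at most
$$
\E_{B,B'}\left|\E_Ae^{2i\tau\langle A,B-B'\rangle}\right|=\E\prod_k\left|\cos(2\tau\langle z_k,B-B'\rangle)\right|,
$$
where $k$ runs through the first group. Apply H\"older's inequality over its $M$ frames. The last expression is then at most the maximum, over these frames $(z_{k_1},\ldots,z_{k_s})$, of
\begin{equation}\label{eq:cos}
\E\prod_{l=1}^s|\cos(2\tau y_l)|^M,\qquad y_l:=\langle z_{k_l},B-B'\rangle.
\end{equation}

The vector $y\in\R^s$ has the form $\sum_{j=1}^{M'}\mathsf M_j(\delta_j-\delta_j')$, with matrices $\mathsf M_j$ as described above and independent vectors of signs $\delta_j,\delta_j'$. Thus $|y_l|\le3M'$ and $|2\tau y_l|\le1$. Since $|\cos x|\le e^{-x^2/2}$ for $|x|\le1$, the expectation in Eq.~\eqref{eq:cos} is at most $\E\exp(-2M\tau^2|y|^2)$. For $w\in[-1/2,1/2]^s$, the same inequality gives
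$$
\left|\E e^{i\langle w,y\rangle}\right|=\prod_{j,l}\cos^2\left((\mathsf M_j^Tw)_l\right)\le e^{-M'|w|^2/4}.
$$
By the concentration inequality of \citet{esseen}, the probability that $y$ lies in a given unit cube is at most $C\int_{[-1/2,1/2]^s}|\E e^{i\langle w,y\rangle}|\,\mathrm dw\le C(M')^{-s/2}$. Summing over a partition of $\R^s$ into unit cubes, we obtain
$$
\E e^{-2M\tau^2|y|^2}\le C(M')^{-s/2}\Big(1+\frac1{\sqrt M|\tau|}\Big)^s\le C\Big(|\tau|+\frac1{M|\tau|}\Big)^{s/2}.
$$
Taking square roots completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
All constants in this proof depend only on $K$. Let $S:=N^{-1/2}\sum_k\xi_k$. Both $\E\|S\|^2$ and $\E\|g\|^2$ are bounded, so we may assume that $N$ is large.

\emph{Step 1: Truncation.} Write $\xi=\xi'+\xi''$ with $\xi':=\xi\mathbf 1\{\|\xi\|\le\sqrt N\}$, and accordingly $S=S'+S''$. We have $\E\|\xi''\|\le KN^{-3/2}$ and $\E\|\xi''\|^2\le K/N$, so $\E\|S''\|^2\le C/N$. On the event $\{\xi_k''\ne0\}$, the $k$-th term of $S'$ vanishes, and the other terms are independent of $\xi_k$. Therefore
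$$
\E|\langle S',S''\rangle|\le N^{-1/2}\sum_k\E\left[\|\xi_k''\|\,\|S'\|\right]\le C\sqrt N\,\E\|\xi''\|\le C/N,
$$
and $d_1(\|S\|^2,\|S'\|^2)\le C/N$. Truncation changes $\E[\xi\otimes\xi]$ by a positive operator of trace at most $K/N$, which costs $C/N$ by Lemma~\ref{lem:gauss}. The vector $\xi'$ satisfies (a) and (b) with $2K$ in place of $K$. So we assume from now on that $\|\xi\|\le\sqrt N$.

By a \emph{hybrid of length $k\le N$} we mean $N^{-1/2}$ times a sum of $k$ independent vectors, each distributed as $\xi$ or as $g$. For $q\ge2$ we have $\E\|\xi\|^q\le CN^{q/2-1}$. Rosenthal's inequality in Hilbert spaces thus shows that the moments of any fixed order are bounded uniformly over all hybrids.

For a unit vector $v$ in the span of $e_1,\ldots,e_s$, some $l$ satisfies $|\langle v,e_l\rangle|\ge s^{-1/2}$. By (b), $\E\langle\xi,v\rangle^2\ge1/(4Ks)$. Hence the covariance of $g$ has at least $s$ eigenvalues not smaller than $1/(4Ks)$.

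Let $\varphi_S$ and $\varphi_g$ be the characteristic functions of $\|S\|^2$ and $\|g\|^2$. Put $\Delta:=\varphi_S-\varphi_g$ and $t_0:=N^{1/18}$.

\emph{Step 2: Low frequencies.} We show that
\begin{equation}\label{eq:low}
|\Delta^{(j)}(t)|\le C/N\qquad\text{for }|t|\le t_0\text{ and }j=0,1,2.
\end{equation}
Fix such $t$ and $j$, and let $f(x):=\|x\|^{2j}e^{it\|x\|^2}$, so that $|\Delta^{(j)}(t)|=|\E f(S)-\E f(g)|$. The function $f$ is even. For $r\le9$, its Fr\'echet derivatives satisfy, in the norm of multilinear forms,
\begin{equation}\label{eq:deriv}
\|D^rf(x)\|\le C(1+|t|)^r(1+\|x\|)^{r+4}\le C\sqrt N(1+\|x\|)^{13}.
\end{equation}

For a smooth function $F$ and a hybrid $T$ independent of $\xi$ and $g$, put
$$
M_r(v):=\E D^rF(T+v),\qquad[M_r]:=\sup_v(1+\|v\|)^{-13}\|M_r(v)\|.
$$
Let $\rho:=|\E F(T+\xi/\sqrt N)-\E F(T+g/\sqrt N)|$ be the cost of one replacement. Expand both terms around $T$ with integral remainder, and take the expectation over $T$ first. The second order terms cancel. Using (a) and $\|\xi\|\le\sqrt N$, we obtain from the expansions with remainders of order three and four that
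\begin{align}
\rho&\le CN^{-3/2}\left(\|M_1(0)\|+[M_3]\right),\label{eq:L3}\\
\rho&\le CN^{-3/2}\left(\|M_1(0)\|+\|M_3(0)\|\right)+CN^{-2}[M_4].\label{eq:L4}
\end{align}
We apply these bounds in three rounds.

First, we claim that for all hybrids $T$ of length at least $N-2$,
\begin{equation}\label{eq:round1}
\|\E D^rf(T+v)\|\le C(1+\|v\|)^{13},\qquad r\le6.
\end{equation}
Take for $F$ the function $D^rf(\cdot+v)$, evaluated in fixed unit directions. By Eqs.~\eqref{eq:deriv} and~\eqref{eq:L3}, replacing all copies of $\xi$ in $T$ by copies of $g$ costs at most $C(1+\|v\|)^{13}$. So we may assume that $T$ is Gaussian. If $\lambda_l$ are the eigenvalues of its covariance and $v_l$ the corresponding coordinates of $v$, then
$$
\E e^{it\|T+v\|^2}=\prod_l(1-2it\lambda_l)^{-1/2}\exp\Big(\sum_l\frac{itv_l^2}{1-2it\lambda_l}\Big).
$$
The exponential has modulus at most one. By Step~1, the product has modulus at most $C(1+|t|)^{-s/2}$. Differentiating $j$ times in $t$ and $r$ times in $v$ produces a factor of size at most $C(1+|t|)^r(1+\|v\|)^{r+4}$. As $s/2\ge6$, Eq.~\eqref{eq:round1} follows.

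Second, let $r\in\{1,3\}$ and let $T$ have length $N-1$. Take for $F$ the function $D^rf$, evaluated in unit directions. By Eqs.~\eqref{eq:L3} and~\eqref{eq:round1}, making $T$ Gaussian costs at most $CN^{-1/2}$. The Gaussian expectation vanishes because $D^rf$ is odd. Hence $\|\E D^rf(T)\|\le CN^{-1/2}$.

Third, take $F=f$. By the first two rounds, the right-hand side of Eq.~\eqref{eq:L4} is at most $CN^{-2}$ for every hybrid of length $N-1$. Summing over the $N$ replacements gives Eq.~\eqref{eq:low}.

\emph{Step 3: High frequencies.} We show that for $\varphi\in\{\varphi_S,\varphi_g\}$,
\begin{equation}\label{eq:high}
\int_{t_0}^\infty\left(|\varphi(t)|^2+|\varphi'(t)|^2\right)\frac{\mathrm dt}{t^2}\le\frac C{N^2}.
\end{equation}
For a characteristic function $\varphi$, put $\varphi^\sharp(t):=\sup_{|u-t|\le1}|\varphi(u)|$. In our two cases $|\varphi''|\le C$. Taylor's formula gives $|\varphi'(t)|\le2\varphi^\sharp(t)/h+Ch$ for $0<h\le1$, and optimising over $h$ gives $|\varphi|^2+|\varphi'|^2\le C\varphi^\sharp$. It thus suffices to bound $\int_{t_0}^\infty\varphi^\sharp(t)t^{-2}\,\mathrm dt$. For $\varphi_g$, the required bound follows from $|\varphi_g(t)|\le C(1+|t|)^{-s/2}$.

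For $\varphi_S$, represent $\xi_k$ in law as $(\eta_k+\eta_k')/2+\varepsilon_kz_k$ with $z_k:=(\eta_k-\eta_k')/2$. Here $\eta_k,\eta_k'$ are independent copies of $\xi$, and the $\varepsilon_k$ are independent signs. Let $\psi$ be the conditional characteristic function of $\|S\|^2$ given all $\eta_k,\eta_k'$. Then $\varphi_S^\sharp\le\E\psi^\sharp$. Split $z_1,\ldots,z_N$ into $\lfloor N/s\rfloor$ consecutive $s$-tuples. By (b), these are frames independently of each other, each with probability at least $K^{-2s}$. Outside an event of probability $Ce^{-cN}$, Lemma~\ref{lem:mult} therefore applies to $\psi$. The exceptional event contributes at most $Ce^{-cN}$ to the integral, so we fix a realisation outside it.

For $0<\lambda<1$, let $A_\lambda:=\{u:|\psi(u)|>\lambda\}$. This set contains $0$. Since $s/4=72$, Lemma~\ref{lem:mult} shows that the distance between two points of $A_\lambda$ is at most $R$ or at least $N/R$, where $R:=C\lambda^{-1/36}\ge1$.

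Suppose that $3R\le t_0$. If $t\ge t_0$ and $\psi^\sharp(t)>\lambda$, then $t$ is within distance one of some $u\in A_\lambda$. This $u$ exceeds $R$, so comparison with $0$ gives $u\ge N/R$. For each $k\ge1$, the part of $A_\lambda$ in $[kN/R,(k+1)N/R)$ has diameter at most $R$. Consequently,
$$
\int_{t_0}^\infty\mathbf 1\{\psi^\sharp(t)>\lambda\}\frac{\mathrm dt}{t^2}\le\sum_{k\ge1}\frac{R+2}{(kN/R-1)^2}\le\frac{CR^3}{N^2}\le\frac{C\lambda^{-1/12}}{N^2}.
$$
If instead $3R>t_0$, then $\lambda\le Ct_0^{-36}=CN^{-2}$, and we bound this integral by one. Integrating over $\lambda\in(0,1)$ gives $\int_{t_0}^\infty\psi^\sharp(t)t^{-2}\,\mathrm dt\le CN^{-2}$. This proves Eq.~\eqref{eq:high}.

\emph{Step 4: Conclusion.} Let $H$ be the difference of the distribution functions of $\|S\|^2$ and $\|g\|^2$. Both $H(x)$ and $xH(x)$ are integrable, and the Fourier transform of $H$ is $\hat H(t)=i\Delta(t)/t$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
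$$
d_1^2(\|S\|^2,\|g\|^2)=\Big(\int|H(x)|\,\mathrm dx\Big)^2\le\pi\int(1+x^2)H(x)^2\,\mathrm dx=\frac12\int\left(|\hat H(t)|^2+|\hat H'(t)|^2\right)\mathrm dt.
$$
For $|t|\le1$, write $\hat H(t)=i\int_0^1\Delta'(ut)\,\mathrm du$. Eq.~\eqref{eq:low} then gives $|\hat H|+|\hat H'|\le C/N$. For $|t|\ge1$, we have $|\hat H|+|\hat H'|\le2(|\Delta|+|\Delta'|)/|t|$. We apply Eq.~\eqref{eq:low} for $1\le|t|\le t_0$, and Eq.~\eqref{eq:high} and symmetry for $|t|>t_0$. The last integral is thus at most $CN^{-2}$, which proves the proposition.
\end{proof}

\end{document}
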